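# Wrapping-Free Outer Approximation of Sums of Ellipsoids in Polynomial Memory with Application to Reachability Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recursive outer approximations of reach sets lose accuracy each time the enclosure is simplified, and these losses accumulate over time. We prove that this accumulation, known as the wrapping effect, can be removed with memory polynomial in the state dimension $d$. For every $\varepsilon\in(0,1)$, we construct a deterministic recursion that stores $\mathrm{poly}(d/\varepsilon)$ numbers and encloses the reach set of a linear time-varying system within a factor $1+\varepsilon$, in every direction and at every time. The system matrices are arbitrary, possibly unstable or singular, and are revealed one step at a time. The initial and control sets may be $p$-sums of ellipsoids with $1\le p\le2$, or any other zonoids. The enclosure is a Minkowski sum of polynomially many segments, whereas sums of fewer than $d$ ellipsoids cannot guarantee any finite factor. The main ingredient is a deterministic summary of a stream of measures whose size does not depend on the length of the stream. The results concern memory: the work per step is independent of time, but is not polynomial in $d$.

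## I. Introduction

Consider the system
$$x(t+1)=F_tx(t)+G_tu(t),\qquad x(0)\in\mathcal X_0\subset\mathbb R^d,\quad u(t)\in\mathcal U(t).\tag{1}$$
Its reach set $\mathcal X(t)$ is a Minkowski sum that gains a summand at every step. Guaranteed estimation and verification methods therefore propagate a simpler set $\mathcal Z(t)$ satisfying
$$\mathcal Z(0)\supseteq\mathcal X_0,\qquad \mathcal Z(t+1)\supseteq F_t\mathcal Z(t)+G_t\mathcal U(t).\tag{2}$$
Ellipsoids are a classical choice [2], [3]. Halder [1] models the uncertainties by $p$-sums of ellipsoids and merges the summands pairwise through a fast fixed point recursion. He observes that the error relative to a batch computation appears to grow with $t$. This is an instance of the wrapping effect [4]. We ask how much a recursion of the form (2) must remember for its relative error to stay small forever.

Several remedies are known. Well-chosen parallelotopes [5] or ellipsoids [6] reduce the effect, and zonotope reduction methods are compared in [9]. Kühn's cascade reduction [7] gives overestimation that is subexponential in $t$. Girard, Le Guernic and Maler [8] avoid wrapping for time-invariant systems by reordering the computation, which relies on time invariance. For general systems, merge-and-reduce [10] combined with zonotope sparsification [11], [12] achieves the factor $1+\varepsilon$ up to a horizon $T$ with $O(d\varepsilon^{-2}\log^3T)$ segments.

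There are also related results on data streams. Chan [14] maintains approximate convex hulls in space independent of the stream length, but exponential in $d$. Cohen-Addad, Wang, Woodruff and Zhou [13] maintain $\ell_1$ subspace embeddings, which approximate sums of segments, in $\widetilde O(d^2/\varepsilon^2)$ words. Their method is randomized, assumes polynomially bounded integer data, and uses a word length that grows with the stream. It does not provide the inclusions (2).

Our main result (Theorem 3) is that (2) and
$$\mathcal X(t)\subseteq\mathcal Z(t)\subseteq(1+\varepsilon)\mathcal X(t),\qquad t=0,1,2,\ldots,\tag{3}$$
can be achieved together, deterministically and with $\mathrm{poly}(d/\varepsilon)$ total memory, whenever the uncertainty sets are zonoids. Nothing is assumed about $F_t$ and $G_t$.

The proof overcomes two obstacles, each of which leads to exponential memory if treated directly. First, a grid of segment directions has exponentially many points. Section III replaces the grid by an adaptive summary of polynomial size. Second, different directions can grow on unrelated time scales. Section IV handles this in a fixed basis, and Section V in a moving basis. Section VI applies the result to (1) and shows that at least $d$ summands are necessary.

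## II. Preliminaries

### 1) Convex Geometry

All sets are compact, convex and symmetric about the origin. Nonzero centers in (1) can be propagated exactly and separately. The support function $h_K(y):=\max_{x\in K}\langle x,y\rangle$ is additive under Minkowski sums, and $K\subseteq K'$ if and only if $h_K\le h_{K'}$.

Write $[a]:=\{sa:|s|\le1\}$, a degenerate ellipsoid. A *zonotope* is a finite sum $\sum_i[a_i]$, with *generators* $a_i$. A *zonoid* is a Hausdorff limit of zonotopes. The $p$-sum of ellipsoids with shape matrices $Q_i$ has support function $(\sum_i(y^\top Q_iy)^{p/2})^{1/p}$. For $1\le p\le2$ it is a zonoid, because $L_p$ embeds isometrically in $L_1$ [18].

**Lemma 1 (Talagrand [11]).** *For each zonoid $K\subset\mathbb R^d$ and $\delta\in(0,1)$, there is a zonotope $K'$ with $O(\delta^{-2}d\log(d+1))$ generators such that $K\subseteq K'\subseteq(1+\delta)K$.*

We call the replacement of $K$ by $K'$ *sparsification*. We also use the following observation. If $\mathsf P$ is linear and $(I-\mathsf P)Y\subseteq E$, then
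$$Y\subseteq\mathsf PY+E,\qquad \mathsf PY\subseteq Y+E.\tag{4}$$

### 2) Trackers

**Definition 1.** A *tracker* is a deterministic procedure that reads vectors $a_1,a_2,\ldots$ and holds zonotopes satisfying
$$Z_0=\{0\},\qquad Z_n\supseteq Z_{n-1}+[a_n].$$
Its *size* is the largest number of registers kept between steps, including those describing $Z_n$. We write $K_n:=\sum_{i\le n}[a_i]$.

Zero vectors are ignored, and a zonotope is fed to a tracker one generator at a time. Arithmetic over the reals is exact. Scratch space within a step is not counted. Neither are tables that depend only on the dimension and accuracy parameters, since these can be recomputed.

### 3) Measures

Let $k\ge1$ be an integer and let $\Omega$ have at most $2^k$ points. Let $\mathcal F$ be a family of functions $\Omega\to[0,1]$ containing the constant $1$. Assume that, for every $\xi\in(0,1/2]$, it has a $\xi$-net in the supremum norm with at most $\xi^{-k}$ elements.

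We identify measures with vectors in $\mathbb R^\Omega$, write $\mathbf 1_u$ for the unit mass at $u$, and set
$$\|\mu\|_{\mathcal F}:=\sup_{f\in\mathcal F}|\mu(f)|\le\|\mu\|_1 .$$

**Lemma 2.** *Let $\mu$ be a probability measure, $\mathcal G$ a finite nonempty family of functions $\Omega\to[0,1]$, and $\xi\in(0,1/2]$. There is a multiset of $O(\xi^{-2}(k\log(1/\xi)+\log|\mathcal G|))$ points in the support of $\mu$ on which the average of $fg$ is within $\xi$ of $\mu(fg)$, for all $f\in\mathcal F$ and $g\in\mathcal G$.*

*Proof.* Sample independently from $\mu$. Apply Hoeffding's inequality with deviation $\xi/2$, and take a union bound over $\mathcal G$ and a $\xi/4$-net of $\mathcal F$. ∎

## III. Outer Approximation with Additive Error

### A. Diluting a Stream of Measures

We first build a procedure that retains the frequently occurring points of a stream and passes on the remaining mass in a more diffuse form. This separation is in the spirit of Misra and Gries [16]. Here, however, there may be exponentially many frequent points.

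Fix $\eta\in(0,1/2]$. Let $\mathcal M_\rho$ be the set of probability measures whose atoms are at most $\rho$. By Lemma 2, each is within $\eta/2$, in $\|\cdot\|_{\mathcal F}$, of an empirical measure on $\mathrm{poly}(k/\eta)$ points. Choose one element of $\mathcal M_\rho$ for each empirical measure that occurs. This gives an $\eta$-net $\mathcal A_\rho\subseteq\mathcal M_\rho$ with at most $2^{\mathrm{poly}(k/\eta)}$ elements.

**Lemma 3.** *There is a deterministic procedure with $\mathrm{poly}(k/\eta)$ registers that reads $\ell_n>0$ and $\mu_n\in\mathcal A_\rho$, and does the following. It holds a measure $\sigma_n\ge0$ with $\mathrm{poly}(k/\eta)$ atoms, starting from $\sigma_0=0$. At step $n$ it emits a finite nonnegative combination $o_n$ of elements of $\mathcal A_{\rho/2}$. For every $N$,*
$$\sum_{n\le N}\|\sigma_n-\sigma_{n-1}+o_n-\ell_n\mu_n\|_{\mathcal F}\le70\eta\sum_{n\le N}\ell_n .\tag{5}$$

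*Proof.* The procedure will insert *idle* steps with $\mu_n=0$. In Steps 1–4, the sequence includes these. Put
$$\mathcal A:=\mathcal A_\rho\cup\{0\},\quad \theta:=\eta^2\rho,\quad M:=\lceil5+72\eta^{-4}\ln|\mathcal A|\rceil,\quad \xi:=\eta/M .$$
Let $t_n:=\ell_1+\dots+\ell_n$, and regard $\mu_n$ as the input during $I_n:=(t_{n-1},t_n]$.

For an interval $J$ made of consecutive $I_n$, let $\lambda_J(\mu)$ be the fraction of $J$ on which the input is $\mu\in\mathcal A$. Define the average input and its *heavy part* by
$$\pi_J:=\sum_\mu\lambda_J(\mu)\mu,\qquad H(J):=|J|(\pi_J-\theta)_+ .$$
Let $J^+:=J+|J|$ be the interval of the same length that follows $J$. Fix a horizon $T=t_N$ for the analysis. The procedure does not use it.

*Step 1: storing heavy parts.* Every $\mu\in\mathcal A$ has $\|\mu\|_2^2\le\rho$. Put $\beta:=\xi\eta/6$. By the Johnson–Lindenstrauss lemma [17], some matrix $\Phi$ with $O(\beta^{-4}\log|\mathcal A|)$ rows preserves all inner products on $\mathcal A$ to within $\beta^2\rho$. By bilinearity it does so on $\operatorname{conv}\mathcal A$. Hence two points of $\operatorname{conv}\mathcal A$ with the same image are at distance at most $2\beta\sqrt\rho$.

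Let $\mathcal B$ be the set of averages of $\lceil\beta^{-2}\rceil$ elements of $\mathcal A$. Every point of $\operatorname{conv}\mathcal A$ is within $\beta\sqrt\rho$ of $\mathcal B$, as the variance of a random such average shows (Maurey's argument). Thus the *sketch* $|J|\Phi\pi_J$, which is additive in $J$, together with $|J|$ lets us select $\hat\pi_J\in\mathcal B$ with
$$\|\hat\pi_J-\pi_J\|_2\le3\beta\sqrt\rho=\xi\sqrt\theta/2 .\tag{6}$$
Put $g_J:=(\hat\pi_J-\theta)_+$. Both $g_J$ and $(\pi_J-\theta)_+$ have at most $1/\theta$ atoms, so their $\ell_1$ distance is at most $\xi$.

For an interval $P$, let $R_P:=\{u:\hat\pi_P(u)>\theta/2\}$. Say that $J$ *fits* $P$ if $g_J(\Omega\setminus R_P)\le\xi$. Every interval fits itself, and
$$\|\lambda_J-\lambda_P\|_1\le\eta^2\quad\Longrightarrow\quad J\text{ fits }P .\tag{7}$$
Indeed, the hypothesis gives $\|\pi_J-\pi_P\|_\infty\le\theta/2$. Outside $R_P$ we then have $g_J\le|\hat\pi_J-\pi_J|+|\hat\pi_P-\pi_P|$. Summing over the support of $g_J$ and using (6) proves (7).

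Apply Lemma 2 to the uniform measure on $R_P$, with $\mathcal G=\{(\pi-\theta)_+/\rho:\pi\in\mathcal B\}$ and accuracy $\xi\eta^2/2$. This gives a multiset $S_P$ of polynomial size. Define
$$\hat H_P(J):=|J|\frac{|R_P|}{|S_P|}\sum_{u\in S_P}g_J(u)\mathbf 1_u ,$$
or $\hat H_P(J):=0$ if $R_P$ is empty. Since $|R_P|\rho\le2/\eta^2$,
$$\|\hat H_P(J)-H(J)\|_{\mathcal F}\le3\xi|J|\quad\text{whenever }J\text{ fits }P.\tag{8}$$
Any number of intervals fitting $P$ can therefore be accumulated on the same support $S_P$.

*Step 2: a stack of intervals.* Maintain a stack of *records* that partition the elapsed time. A record consists of consecutive intervals, its *members*. The first member $P$ is its *head*, and every member fits $P$. We store only the endpoints of $P$, the sketch of the entire record, $\hat\pi_P$, $S_P$, and the sum of $\hat H_P(J)$ over the members. At step $n$:

1. Find the oldest record whose head satisfies $t_n\ge\sup P^+$. If there is one, remove it and all later records.
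2. Let $J_n$ be the union of the removed records and $I_n$.
3. If a record remains and $J_n$ fits the head of the last one, make $J_n$ a member of it. Otherwise open a record with head $J_n$.

We claim that
$$\sum_{n\le N}|J_n|\le MT .\tag{9}$$

Form a tree in which the children of $J_n$ are the members of the removed records and a leaf $I_n$. Add a root $(0,T]$ whose children are the members remaining at time $T$. For a non-root node $J$, let $e(J):=\|\lambda_J-\lambda_{\mathrm{parent}(J)}\|_1$. Pinsker's inequality gives
$$\sum_J|J|e(J)^2\le2\sum_J|J|\,\mathrm{KL}(\lambda_J\,\|\,\lambda_{\mathrm{parent}(J)})\le2T\ln|\mathcal A| ,\tag{10}$$
because the sum of relative entropies telescopes to $T$ times the entropy at the root.

A record with head $P$ always has length less than $2|P|$. Successive heads with the same left endpoint at least double in length. Let $\mathcal P$ contain the longest head for each left endpoint. Then
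$$\sum_n|J_n|\le T+4\sum_{P\in\mathcal P}|P| .\tag{11}$$

The element of $\mathcal P$ starting at $0$ has length at most $T$. Let $\mathcal P'$ consist of the others. Each $P\in\mathcal P'$ failed to fit the head $P^\flat$ of the preceding record. If the two records are removed together, or both survive, then $P$ and $P^\flat$ are siblings. Otherwise the parent of $P$ has the same left endpoint as $P$. By maximality this parent is not a head, so it joins the record of $P^\flat$ and is a sibling of $P^\flat$. Hence (7) gives
$$\eta^2\le e(P)+e(\mathrm{parent}(P))+e(P^\flat),$$
where the middle term is included only in the second case.

The parents arising in the second case are distinct, since their left endpoints are. The elements of $\mathcal P'$ sharing one $P^\flat$ are disjoint and lie in $(P^\flat)^+$, so their total length is at most $|P^\flat|$. Square the last inequality, multiply by $|P|$ and sum:
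$$\eta^4\sum_{P\in\mathcal P'}|P|\le9\sum_J|J|e(J)^2 .$$
Together with (10) and (11), this proves (9).

*Step 3: releasing the light mass.* Define
$$\nu_n:=\sum_{J\text{ removed at step }n}H(J)+\ell_n\mu_n-H(J_n),\tag{12}$$
where the sum runs over members of removed records. Subadditivity of the positive part gives $\nu_n\ge0$. Telescoping gives
$$\sum_{i:\,J_i\subseteq J_n}\nu_i=|J_n|\min(\pi_{J_n},\theta).\tag{13}$$
In particular, $\|\nu_n\|_1\le|J_n|$ and $\sum_n\|\nu_n\|_1\le T$.

Spread $\nu_n$ uniformly over $J_n^+$. The total release rate at time $s$ is
$$r(s):=\sum_{n\le N:\ s\in J_n^+}\nu_n/|J_n| .$$
We bound it by a Carleson packing argument. If $|J_i|\le|J_n|$ and $J_i^+$ meets $J_n^+$, then $J_i\subseteq(t_n-2|J_n|,\,t_n+|J_n|]$. The maximal intervals among these $J_i$ are disjoint. By (13), the sum of the corresponding $\nu_i(u)$ is at most $3\theta|J_n|$ for each $u$. Expanding the square yields
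$$\int\|r(s)\|_2^2\,ds\le2\sum_u\sum_n\frac{\nu_n(u)}{|J_n|}\,3\theta|J_n|\le6\theta T .\tag{14}$$

Let $\mathcal C$ consist of $0$ and the positive multiples of elements of $\mathcal A_{\rho/2}$. Deleting the atoms of $r(s)$ larger than $\eta\rho/2$ removes mass at most $2\|r(s)\|_2^2/(\eta\rho)$. The remainder either has mass less than $\eta$, or is a multiple of an element of $\mathcal M_{\rho/2}$. Therefore
$$\int_0^T\operatorname{dist}_{\mathcal F}(r(s),\mathcal C)\,ds\le\int_0^T\Big(\frac{2\|r(s)\|_2^2}{\eta\rho}+\eta+\eta\|r(s)\|_1\Big)ds\le14\eta T .\tag{15}$$

*Step 4: the emitted measures.* Replace each heavy part in (12) by its stored approximation. This gives a known signed measure $x_n$, and (8) gives $\|x_n-\nu_n\|_{\mathcal F}\le6\xi|J_n|$.

By Lemma 2 applied to $\nu_n$, there exists a nonnegative measure with $O(k\xi^{-2}\log(1/\xi))$ atoms within $7\xi|J_n|$ of $x_n$. The procedure selects any such measure $\hat\nu_n$. Then $\|\hat\nu_n-\nu_n\|_{\mathcal F}\le13\xi|J_n|$.

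Define $\hat r$ like $r$, using the $\hat\nu_n$. On $I_n$ it is piecewise constant and depends only on earlier steps. Let $o(s)$ be a nearest point of $\mathcal C$ to $\hat r(s)$, and emit $o_n:=\int_{I_n}o(s)\,ds$. Let $\sigma_n$ be the sum of the measures stored in the records and the unreleased fractions of the $\hat\nu_i$, $i\le n$. Then
$$\sigma_n-\sigma_{n-1}+o_n-\ell_n\mu_n=(\hat\nu_n-x_n)+\int_{I_n}(o-\hat r)\,ds .$$
By (9) and (15), the norms of these errors sum to at most $(7+13)\xi MT+14\eta T=34\eta T$.

*Step 5: bounding the memory.* Call $J_i$ *pending* from time $t_i$ until $J_i^+$ ends. Every head on the stack is pending, and $\hat\nu_i$ is needed only while $J_i$ is pending.

Whenever a step leaves $4M$ intervals pending, insert one idle step that ends as soon as at most $2M$ of them remain pending. Afterwards at most $2M+1$ intervals are pending. Thus there are never more than $4M$, and the memory is polynomial.

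During an idle step, more than $2M$ of the sets $J_i^+$ overlap. By (9), the idle time is at most $T/2$. So $T$ is at most twice the total weight of the genuine inputs. Counting each idle step as part of the preceding genuine step proves (5). ∎

### B. A Summary of Fixed Size

**Theorem 1.** *For $\delta\in(0,1)$, there is a deterministic procedure with $\mathrm{poly}(k/\delta)$ registers that reads $\ell_n>0$ and $u_n\in\Omega$, and holds measures $\sigma_n\ge0$ with $\mathrm{poly}(k/\delta)$ atoms, such that $\sigma_0=0$ and, for every $N$,*
$$\sum_{n\le N}\|\sigma_n-\sigma_{n-1}-\ell_n\mathbf 1_{u_n}\|_{\mathcal F}\le\delta\sum_{n\le N}\ell_n .\tag{16}$$

*Proof.* Put $\eta:=\delta/(150(k+1))$ and round each $\mathbf 1_{u_n}$ to $\mathcal A_1$. Connect the procedures of Lemma 3 in series, for $\rho=1,1/2,\ldots,2^{-k}$. The last one emits nothing, because $\mathcal M_{2^{-k-1}}$ is empty. Let $\sigma_n$ be the sum of the measures that they hold.

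Testing (5) with the constant function shows that each stage emits at most $1+70\eta$ times the mass it receives. Each stage therefore receives at most $2\sum\ell_n$. The total error is at most $(1+140(k+1))\eta\sum\ell_n\le\delta\sum\ell_n$. ∎

**Remark 1.** Theorem 1 applies to every finite range space. It maintains a weighted $\delta$-approximation with a number of counters polynomial in $1/\delta$ and in the logarithms of the numbers of points and ranges. The deterministic merge-and-reduce summaries of [15] instead grow with the stream length. The fact that (16) bounds the sum of the one-step errors is what will give the inclusions (2).

Let $C:=[-1,1]^d$.

**Lemma 4.** *For an invertible matrix $B$ and $\delta\in(0,1)$, there is a tracker of size $\mathrm{poly}(d/\delta)$ with*
$$Z_n\subseteq K_n+\delta\Big(\sum_{i\le n}\|B^{-1}a_i\|_1\Big)BC .$$

*Proof.* We may take $B=I$. Let $\Omega$ be a $\delta/4$-net of $C$ in the maximum norm. Let $\mathcal F$ consist of $1$ and the functions $|\langle\cdot,y\rangle|$ with $\|y\|_1\le1$. Then we can take $k=O(d\log(2/\delta))$.

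Apply Theorem 1 with accuracy $\delta/4$, with $\ell_n=\|a_n\|_1$, and with $u_n$ nearest to $a_n/\ell_n$. Let $\epsilon_n$ be the $n$th term on the left of (16), plus $\delta\ell_n/4$. The zonotopes $Y_n:=\sum_u\sigma_n(u)[u]$ satisfy
$$|h_{Y_n}-h_{Y_{n-1}}-h_{[a_n]}|\le\epsilon_nh_C .$$
Thus $Z_n:=Y_n+(\sum_{i\le n}\epsilon_i)C$ defines a tracker, and $Z_n\subseteq K_n+2(\sum_{i\le n}\epsilon_i)C$. Finally, $2\sum\epsilon_i\le\delta\sum\ell_i$. ∎

## IV. Outer Approximation in a Fixed Basis

We next make the additive error exponentially small, and proportional in each coordinate to the extent of $K_n$ in that coordinate. Throughout, $\delta,\gamma\in(0,1/2]$.

In the constructions that follow, $Z_n$ is the sum of all stored zonotopes and the zonotopes of all running trackers. Each operation either adds the new segment or replaces part of this sum by a superset. The inclusion in Definition 1 is then automatic, and only upper bounds need proof.

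### A. One Scale

Define the *mass* $m(K):=\sum_jh_K(e_j)$. It is additive and monotone, and $K\subseteq m(K)C$.

**Lemma 5.** *There is a tracker of size $\mathrm{poly}(d/\delta,\log(1/\gamma))$ with*
$$Z_n\subseteq(1+\delta)K_n+\gamma\,m(K_n)C .$$

*Proof.* Put $\gamma':=\gamma/8$, $R:=1+\lceil d\log_2(2/\gamma')\rceil$ and $L:=\lceil\log_2(1/\gamma')\rceil$.

Divide the stream into phases. A phase starting at total mass $w$ ends with the first generator that brings the total to at least $2w$. That generator is stored exactly. In particular, the first phase is a single generator.

Within a phase, start with $B=\gamma'wI$. Run Lemma 4 with accuracy $\delta/(2dR)$, and accumulate over this run the vectors
$$c_j:=\sum_a\operatorname{sign}\big((B^{-1}a)_j\big)\,a,\qquad j=1,\ldots,d.$$
When a generator makes $(B^{-1}c_j)_j\ge2$ for some $j$, store it exactly instead of feeding it to the run. Store the run's zonotope, replace column $j$ of $B$ by $c_j$, and start a new run. Each run is thus fed generators with $\sum\|B^{-1}a\|_1<2d$.

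Let $K'$ be the sum of the segments read so far in the phase. Distinct replacement columns come from distinct runs, so $BC\subseteq K'+\gamma'wC$. Before the phase ends, this lies in $2wC$. Each replacement at least doubles $|\det B|$, so there are at most $R$ runs. The zonotope $Y$ held for the phase therefore satisfies
$$Y\subseteq(1+\delta)K'+\gamma'wC .$$

If the phase ends at total mass $w^+$, then $Y\subseteq3w^+C$. After $L$ further phases, replace $Y$ by this cube, combining all such cubes into one. Since masses at least double, the values $w$ sum to at most $2m(K_n)$. The values $3w^+$ of the replaced phases sum to at most $6\cdot2^{-L}m(K_n)$. This gives the inclusion. At most $(L+1)R$ runs are stored. ∎

### B. A Separate Scale for Each Coordinate

Let $\operatorname{box}(K):=\sum_jh_K(e_j)[e_j]$ be the smallest coordinate box containing $K$.

**Lemma 6.** *There is a tracker of size $\mathrm{poly}(d/\delta,\log(1/\gamma))$ with*
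$$Z_n\subseteq(1+\delta)K_n+\gamma\operatorname{box}(K_n).$$

*Proof.* Partition the coordinates into $g$ groups. Let $C_i$ be the cube in the coordinates of group $i$, and $m_i$ the mass in those coordinates. For $\delta\le1/(4d)$, we construct by induction on $g$ a tracker with
$$Z_n\subseteq(1+\delta)^{2g}K_n+\gamma\sum_im_i(K_n)C_i .\tag{17}$$
Note that $(1+\delta)^{2g}\le2$. The lemma follows from the case $g=d$ after dividing $\delta$ by $4d$. The case $g=1$ is Lemma 5.

Let $g\ge2$, $\gamma':=\gamma/(152d)$ and $L:=2\lceil\log_2(1/\gamma')\rceil$. We work in rounds. Write $K^r$ for the sum of the segments read in round $r$, and define
$$w_i^1:=0,\qquad w_i^{r+1}:=\tfrac12w_i^r+m_i(K^r),\qquad\Gamma_r:=\sum_iw_i^{r+1}C_i .$$
We use the same notation for an unfinished round. Then
$$K^r\subseteq\Gamma_r,\qquad\sum_r\Gamma_r\subseteq2\sum_im_i(K_n)C_i .\tag{18}$$

Call group $i$ *open* while its mass in round $r$ is less than $4w_i^r$. As long as two groups $i,j$ are open, divide their coordinates by $w_i^r$ and $w_j^r$ respectively, and fuse them into one group. Run a fresh tracker for $g-1$ groups with parameter $\gamma'$. When a generator closes $i$ or $j$, store that generator exactly, stop the run, and sparsify its zonotope. The round ends when at most one group is open. If this holds at the start, the round consists of one generator, stored exactly.

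The fused mass fed to a run is less than $8$. The run's additive error therefore lies in $16\gamma'\Gamma_r$. A round has at most $d$ runs, so the zonotope $Y_r$ held for it satisfies
$$Y_r\subseteq(1+\delta)^{2g-1}K^r+32d\gamma'\Gamma_r\subseteq3\Gamma_r .\tag{19}$$

We dispose of $Y_r$ at the end of round $r+L$. In one round, the weight of a closed group is multiplied by at least $4$, and that of an open group by at least $1/2$. All groups except possibly one, say $i$, were left open in at most half of the last $L$ rounds. Hence $w_j^{r+L+1}\ge2^{L/2}w_j^{r+1}$ for $j\ne i$.

Let $\mathsf P$ be the coordinate projection onto group $i$. Then
$$(I-\mathsf P)Y_r\subseteq E_r:=3\sum_{j\ne i}w_j^{r+1}C_j\subseteq3\gamma'\Gamma_{r+L}.$$
Add $E_r$ to a stored coordinate box. Feed $\mathsf PY_r$ to a permanent Lemma 5 tracker for group $i$, with parameter $\gamma'$. By (4), we may now discard $Y_r$.

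Since $m_i(\mathsf PY_r)\le3dw_i^{r+1}$, relations (4) and (19) give
$$Z_n\subseteq(1+\delta)\sum_rY_r+3\sum_rE_r+3d\gamma'\sum_r\Gamma_r\subseteq(1+\delta)^{2g}K_n+76d\gamma'\sum_r\Gamma_r .$$
With (18), this proves (17).

Only one tracker for $g-1$ groups runs at a time, and the remaining storage is polynomial. Each of the at most $d$ levels adds $\log(152d)$ to $\log(1/\gamma)$. The total size is therefore polynomial. ∎

## V. Outer Approximation with Relative Error

The box in Lemma 6 can be arbitrarily wider than $K_n$ in an oblique direction. To remove it, we use a coarse parallelotope that supplies a moving basis. Its distortion is exponential in $d$. This is affordable because the size in Lemma 6 depends only on $\log(1/\gamma)$.

### A. A Guiding Parallelotope

The guide changes basis as in Lohner's method [5], and chooses when to do so by a doubling rule related to that of [14].

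For each $j$, keep a *pivot* $b_j$ whose first $j-1$ coordinates vanish and whose $j$th coordinate is $1$. Keep also a vector $c_j$ and scalars $v_j,\bar v_j$. Initially $b_j=e_j$ and the other quantities are zero. Put
$$W_j:=2v_j+\bar v_j,\qquad\Pi:=\sum_jW_j[b_j].$$

**Algorithm 1 (updating the guide).** Start with the list $\mathcal L=(a_n)$. For $j=1,\ldots,d$:

1. Save $W:=W_j$ and $b:=b_j$. Change signs in $\mathcal L$ to make all $j$th coordinates nonnegative.
2. Add the vectors of $\mathcal L$ to $c_j$, and their $j$th coordinates to $v_j$.
3. If $v_j>0$ and $v_j\ge2\bar v_j$, *renew* $j$: set $b_j:=c_j/(v_j-\bar v_j)$, then $\bar v_j:=v_j$ and $c_j:=0$.
4. Replace each $a\in\mathcal L$ by $a-\langle a,e_j\rangle b_j$, and append $W(b-b_j)$.

Write $\Pi_n$, $W_j(n)$ and $b_j(n)$ for the values after step $n$, and let $D_{s,t}:=h_{\Pi_t}-h_{\Pi_s}$.

**Lemma 7.** *Algorithm 1 is a tracker with $\Pi_n\subseteq20^dK_n$ and*
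$$D_{n-1,n}\ge h_{[a_n]}+\tfrac12\sum_j\big(W_j(n)-W_j(n-1)\big)h_{[b_j(n)]}.\tag{20}$$
*Moreover,*
$$\sum_{j\text{ renewed in }(s,t]}W_j(t)\,h_{[b_j(t)]}\le20D_{s,t},\tag{21}$$
*and $W_j(t)\ge2W_j(s)$ if $j$ is renewed at least twice in $(s,t]$.*

*Proof.* At stage $j$, the sum of $W[b]$ and the incoming segments lies in the sum of $(W+\Delta v_j)[b_j]$ and the outgoing segments. The unused increase of $W_j$ is $\Delta v_j+\Delta\bar v_j\ge\Delta W_j/2$. After stage $d$, all vectors in the list vanish. This proves (20).

Fix $j$ and $y$. Let $A_j$ be the sum of $|\langle a,y\rangle|$ over all vectors that have entered stage $j$. Let $V_r$ and $\beta_r$ be the values of $v_j$ and $|\langle b_j,y\rangle|$ just after the $r$th renewal, with $V_0=0$. Since $V_r-V_{r-1}\ge V_r/2$, the definition of the pivots gives
$$\sum_rV_r\beta_r\le2A_j .$$

While the $r$th pivot is in use, $v_j\le2V_r$ and $W_j\le5V_r$. Eliminations with this pivot therefore add at most $2V_r\beta_r$ to the outgoing total. The vector appended at renewal $r$ adds at most $5V_{r-1}(\beta_{r-1}+\beta_r)$. Hence
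$$A_{j+1}\le A_j+\big(2+5+\tfrac52\big)\sum_rV_r\beta_r\le20A_j .$$
Also $W_j|\langle b_j,y\rangle|\le10A_j$ and $A_1=h_{K_n}(y)$. Summing over $j$ gives $\Pi_n\subseteq20^dK_n$.

At renewal $r$, the weight $W_j$ increases by at least $V_r/2$. It then remains at most $5V_r$ until the next renewal. Applying (20) at the last renewal of each $j$ gives (21). Finally, $W_j$ is nondecreasing and equals $3V_r$ at renewal $r$, which gives the last assertion. ∎

### B. The Tracker

**Theorem 2.** *For every $d$ and $\varepsilon\in(0,1)$, there is a tracker of size $\mathrm{poly}(d/\varepsilon)$ such that, for every input sequence and every $n$,*
$$K_n\subseteq Z_n\subseteq(1+\varepsilon)K_n .$$

*Proof.* Put
$$\delta:=\frac{\varepsilon}{12d},\qquad\gamma:=\frac{\varepsilon}{4\cdot200^d},\qquad\zeta:=\frac{\gamma}{60\cdot20^d}.$$
Choose an even $L=O(d+\log(1/\varepsilon))$ with $8^d(2/3)^{L/2}\le\zeta$. One guide runs on the entire stream and sees each generator first. It is not a summand of $Z_n$.

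For $S\subseteq\{1,\ldots,d\}$, we define a tracker $\mathsf T(S)$ for stretches $(s,t]$ in which no index of $S$ is renewed. On such a stretch the pivots $b_i$, $i\in S$, are fixed. Call their span $V$. Write $q:=d-|S|$, $K:=\sum_{s<n\le t}[a_n]$ and $D:=D_{s,t}$. We prove by induction on $q$ that the zonotope $Z$ of $\mathsf T(S)$ satisfies
$$h_Z\le(1+\delta)^{2q+1}h_K+2\cdot10^q\gamma D .\tag{22}$$

By (20), $h_K\le D$. We also need a bound for boxes in the basis $(b_i)_{i\in S}$ of $V$:
$$Y\subset V,\quad h_Y\le cD\quad\Longrightarrow\quad h_{\operatorname{box}(Y)}\le2cD .\tag{23}$$
To prove it, let $(y_j)$ be the basis dual to $(b_j(t))$. For $i\in S$,
$$h_Y(y_i)\le cD(y_i)\le c\big(W_i(t)-W_i(s)\big).$$
Multiply by $h_{[b_i]}$, sum over $i\in S$, and use (20).

If $q=0$, let $\mathsf T(S)$ be the tracker of Lemma 6 in this basis. Then (23) gives (22).

*Rounds.* Let $q\ge1$. A round consists of one turn for each $j\notin S$. In the turn of $j$, run a fresh $\mathsf T(S\cup\{j\})$ until a generator renews $j$. Store that generator exactly, without feeding it to the run. Then stop the run and sparsify its zonotope. If one generator ends several nested turns, the outermost of them takes it.

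Let round $r$ end at step $n_r$, and let $K^r$ be the sum of its segments. Let $D_r$ be the increase of $h_\Pi$ during the round, so that $\sum_rD_r=D$. By induction, the zonotope $Y_r$ held for the round satisfies
$$h_{Y_r}\le(1+\delta)^{2q}h_{K^r}+4\cdot10^{q-1}\gamma D_r\le3D_r .\tag{24}$$
This also holds for the unfinished round. For a finished round it implies $Y_r\subseteq3\Pi_{n_r}$.

*Old rounds lie close to $V$.* The vectors $W_j(n_r)b_j(n_r)$, $j\notin S$, form a basis of $\mathbb R^d/V$. Let $N_r$ express this basis in the corresponding basis at step $n_{r+2}$. The form of the pivots makes $N_r$ lower triangular. Its entries have modulus at most $1$, since $\Pi_{n_r}\subseteq\Pi_{n_{r+2}}$. Its diagonal entries are at most $1/2$, since every $j\notin S$ is renewed twice in between.

In the norm $\max_i8^{-i}|x_i|$, the matrix $N_r$ thus has norm at most $1/2+1/7<2/3$. A product of $L/2$ such matrices has norm at most $\zeta$ as an operator in the maximum norm.

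Let $\mathsf P_r$ project onto $V$ along the pivots $b_j(n_{r+L})$, $j\notin S$. It follows that
$$(I-\mathsf P_r)Y_r\subseteq E_r:=3\zeta\sum_{j\notin S}W_j(n_{r+L})\,[b_j(n_{r+L})].$$
By (21), $h_{E_r}\le60\zeta D_{r+L}$, and so
$$\sum_rh_{E_r}\le20^{-d}\gamma D .\tag{25}$$

*Disposing of old rounds.* At step $n_{r+L}$, feed $\mathsf P_rY_r$ to a Lemma 6 tracker on $V$, and feed $E_r$ to a separate copy of Algorithm 1. Both trackers last for the whole life of $\mathsf T(S)$. By (4), we may then discard $Y_r$.

By (4), (24) and (25), the total input to the first tracker has support function at most $4D$. By (23), its additive error is at most $8\gamma D$. The second tracker contributes at most $\gamma D$, by (25) and Lemma 7. Therefore
$$\begin{aligned}h_Z&\le(1+\delta)\Big(\sum_rh_{Y_r}+\gamma D\Big)+9\gamma D\\&\le(1+\delta)^{2q+1}h_K+(8\cdot10^{q-1}+11)\gamma D ,\end{aligned}$$
which proves (22).

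Run $\mathsf T(\emptyset)$ on the entire stream. Then $D=h_{\Pi_n}\le20^dh_{K_n}$, and (22) gives
$$h_{Z_n}\le(e^{\varepsilon/4}+\varepsilon/2)h_{K_n}\le(1+\varepsilon)h_{K_n}.$$

At most $d+1$ nested trackers $\mathsf T(S)$ run at once. Each keeps $O(dL)$ sparsified zonotopes and exact generators, one Lemma 6 tracker, and one copy of Algorithm 1. Since $\log(1/\gamma)=O(d+\log(1/\varepsilon))$, the total size is polynomial. ∎

## VI. Application to Reachability Analysis

### A. Linear Time-Varying Systems

**Theorem 3.** *For every $d$ and $\varepsilon\in(0,1)$, there is a deterministic causal recursion with $\mathrm{poly}(d/\varepsilon)$ registers and the following property. For arbitrary matrices $F_t,G_t$ and arbitrary zonoids $\mathcal X_0,\mathcal U(t)$ in (1), it produces zonotopes $\mathcal Z(t)$ with $\mathrm{poly}(d/\varepsilon)$ generators that satisfy (2) and (3) for all $t$.*

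*Proof.* Put $\delta:=\varepsilon/8$, and sparsify $\mathcal X_0$ and each $G_t\mathcal U(t)$ on arrival. The resulting reach set $X$ lies in $(1+\delta)\mathcal X(t)$. It is built from $\{0\}$ by operations $X\mapsto FX$ and $X\mapsto X+[u]$.

Run the tracker of Theorem 2 with accuracy $\delta$ in an auxiliary copy of $\mathbb R^d$. Denote its input sum by $K$ and its zonotope by $Z$. Keep a matrix $\Lambda$, initially $I$, and output $\Lambda Z$. We maintain
$$\Lambda K\subseteq(1+2\delta)X .\tag{26}$$

For $X\mapsto FX$, replace $\Lambda$ by $F\Lambda$. For $X\mapsto X+[u]$ with $u$ in the range of $\Lambda$, feed the tracker a solution of $\Lambda a=u$. Both operations preserve (26) and give the required inclusion for the output.

If $u$ is outside the range, choose a unit vector $z\in\ker\Lambda$ and $\kappa>0$ with $\kappa h_Z(z)\le\delta$. Set $\Lambda':=\Lambda+\kappa uz^\top$, and feed the tracker $a:=(1+\delta)z/\kappa$. Then $\Lambda'a=(1+\delta)u$ and $(\Lambda'-\Lambda)Z\subseteq\delta[u]$. Since $K\subseteq Z$, the updated sets $Z',K'$ satisfy
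$$\Lambda'Z'\supseteq\Lambda'Z+(1+\delta)[u]\supseteq\Lambda Z+[u],$$
$$\Lambda'K'=\Lambda'K+(1+\delta)[u]\subseteq\Lambda K+(1+2\delta)[u].$$
Thus (2) and (26) hold. Finally,
$$\Lambda Z\subseteq(1+\delta)^2(1+2\delta)\mathcal X(t)\subseteq(1+\varepsilon)\mathcal X(t).\qquad∎$$

**Remark 2.** Theorem 3 covers the centered $p$-sum uncertainty models of [1] for $1\le p\le2$. For $p>2$, a $p$-sum need not be a zonoid. Replacing each such set by its Löwner–John ellipsoid gives the factor $(1+\varepsilon)\sqrt d$, again uniformly in time.

### B. Quality of Approximation

By (3), the stored zonotope retains enough information to recover a nearly smallest outer ellipsoid at any time. Suppose that $\mathcal X(t)$ is full dimensional, and let $\mathcal E^*(\cdot)$ denote the minimum volume outer ellipsoid. Then
$$1\le\left(\frac{\operatorname{vol}\mathcal E^*(\mathcal Z(t))}{\operatorname{vol}\mathcal E^*(\mathcal X(t))}\right)^{1/d}\le1+\varepsilon .$$
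The minimum traces of the shape matrices differ by a factor of at most $(1+\varepsilon)^2$. These minima are over all ellipsoids.

The next result, proved in the Appendix, shows that the number of summands must grow with the dimension. In particular, for $d\ge2$, no choice of parameters gives a single-ellipsoid recursion a finite factor on all systems.

**Proposition 1.** *Let $m<d$ and $\lambda\ge1$. There is a finite-horizon system (1), with $\mathcal X_0=\{0\}$ and segments as control sets, for which no sequence of Minkowski sums of $m$ possibly degenerate ellipsoids satisfies both (2) and $\mathcal Z(t)\subseteq\lambda\mathcal X(t)$ for all $t$.*

### C. Computational Complexity

The registers hold coordinates, weights, linear sketches, and table indices of polynomial bit length. No history is encoded in the digits of a real number.

Every selection made by the tracker of Theorem 2 is a finite search or a semialgebraic feasibility problem, with description bounded in terms of $d$ and $\varepsilon$. Each generator triggers a bounded number of these selections. The work per generator is therefore independent of time and of the conditioning of the data.

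This work is not polynomial, because the nets in Section III are exponentially large. Algorithm 1 alone takes $O(d^3)$ operations per generator. We have not analyzed rounding errors, and we make no claim about the practical speed of the full recursion.

## VII. Conclusions

For linear systems with zonoid uncertainties, a deterministic recursion with polynomial memory can follow the reach set to any prescribed relative accuracy over an infinite horizon. No stability, invertibility or conditioning assumption is needed, and the guarantee holds at every step. Sums of fewer than $d$ ellipsoids admit no finite guarantee. We have not determined the optimal degree of the polynomial. It also remains open whether the update can be made polynomial time while keeping the guaranteed inclusions.

## Appendix: Proof of Proposition 1

It suffices to take $d=m+1$. We use induction on $m$, the case $m=0$ being immediate.

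Let $\Sigma$ be a system in $\mathbb R^m$ that proves the claim for $m-1$ and $\lambda$. Let its horizon be $T$ and its reach sets be $\mathcal X^\Sigma(i)$. Since it starts from $\{0\}$, we may take its first matrix $F_0$ to be zero.

Let $e$ be the last basis vector of $\mathbb R^{m+1}$. Form $\Sigma_n$ by first adding $[e]$ and then running $n$ copies of $\Sigma$, each leaving the last coordinate unchanged. After step $i\ge1$ of any copy, the reach set is $\mathcal X^\Sigma(i)+[e]$.

Suppose that every $\Sigma_n$ admits the stated enclosures. For $t\ge1$, the numbers $h_{\mathcal Z(t)}(e)$ are nondecreasing and lie in $[1,\lambda]$. They therefore increase by at most $\lambda/n$ during some copy. The summand ellipsoids in this copy are uniformly bounded. Passing to a subsequence as $n\to\infty$ gives sums $Z_0,\ldots,Z_T$ of $m$ ellipsoids that satisfy the one-step inclusions for one copy. These sums have a common value $h_{Z_i}(e)\ge1$, and $Z_i\subseteq\lambda(\mathcal X^\Sigma(i)+[e])$ for $i\ge1$.

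Since the support values agree, the one-step inclusions pass to the faces in direction $e$. An ellipsoid not contained in $e^\perp$ has a single point as its face in that direction. Hence the face of $Z_i$ is a translate of the sum $Z_i'$ of its summands contained in $e^\perp$. There are at most $m-1$ of these, because $h_{Z_i}(e)>0$.

If a translate of one centered symmetric convex set lies in another, then the centered set does too. Setting $Z_0':=\{0\}$, we see that the $Z_i'$ satisfy (2) for $\Sigma$. Moreover, $Z_i'\subseteq Z_i\cap e^\perp\subseteq\lambda\mathcal X^\Sigma(i)$ for $i\ge1$. This contradicts the choice of $\Sigma$. ∎
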